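# Time Reversal and Bounds for Regret Matching with Non-Smooth Link Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a regret-matching algorithm has to pay for a link function that is not smooth. For the polynomial link with exponent $1<p<2$, the best known bound on cumulative regret is of order $t^{1/p}$, and for discontinuous links the same method gives nothing. We show that external and internal regret matching can be run backwards in time, and we use this symmetry in place of smoothness. On every fixed reward schedule, the polynomial link with $1<p<2$ has external regret $O(\sqrt{t\ln t})$. For binary rewards and $n$ actions, its worst-case external regret has exact order $n^{1/p}\sqrt t$, even at $p=1$. For rewards of bounded precision, we obtain $O(\sqrt{t\ln t})$ internal regret for $1\le p\le2$, and $O(\sqrt{t\ln t})$ external regret for every monotone link that satisfies a doubling condition, continuous or not. The hypotheses are needed: the rate $t^{1/p}$ is attained by an adaptive adversary, by a fixed schedule for a certain pair of transformations, and by a fixed schedule for internal regret when precision is unlimited.

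## 1 Introduction

In this paper, we study regret-matching algorithms whose link functions are not smooth. Such an algorithm keeps a vector of cumulative regrets, one for each transformation in a set $\Phi$. It applies a link function to this vector to obtain a mixed strategy, samples an action, and updates the regrets according to the sampled action.

Greenwald, Li and Marks [2006] developed an analysis of these algorithms that does not require a differentiable link. It let them extend the bounds of Cesa-Bianchi and Lugosi [2003] for the polynomial link $(x^+)^{p-1}$ from $p\ge2$ to $p>1$. The extension has a cost: below $p=2$, the bound on cumulative regret grows from order $\sqrt t$ to order $t^{1/p}$. Later treatments also degrade as $p$ approaches 1 [D'Orazio et al., 2019, D'Orazio and Huang, 2021]. At $p=1$ the agent picks uniformly among the actions that have so far outperformed it, and the bound is vacuous. Hart and Mas-Colell [2001], whose consistency theorem assumes a continuously differentiable potential, observed that playing only actions of positive regret does not by itself ensure no-regret.

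We ask whether this cost is real in the model of Greenwald et al., where the reward schedule is arbitrary but fixed. For external regret it is not, up to a logarithmic factor. The reason is that playing an action leaves the regret for that action unchanged. Each trajectory of the regret vector therefore has nearly the same probability as its reversal has under a reversed schedule. A convex potential is unlikely to fall far under any schedule, so it is also unlikely to rise far. A formula involving spanning trees gives the same symmetry for internal regret.

We also show where the cost is real. One consequence is that these algorithms have polynomially different regret against fixed schedules and against adaptive adversaries. The usual equivalence between the two [Cesa-Bianchi and Lugosi, 2006, Lemma 4.1] does not apply, because the agent's strategy depends on its own past actions.

Several ingredients come from earlier work. Gofer and Mansour [2016] used convexity to bound regret from below; see also Guzmán et al. [2021]. Our general bound has the form of the inequality of Carne [1985] and Varopoulos [1985] for reversible Markov chains. Its proof adapts the forward and backward martingale method of Lyons and Zheng [1988] and Peyre [2008]. The Markov chain tree theorem has been applied to swap and internal regret in games by Chen and Peng [2020] and Anagnostides et al. [2022]. Cahn [2004] showed, by other means, that a version of regret matching with inertia has no regret against opponents who react little to any single action. To our knowledge, the reversal symmetry of regret matching and the bounds derived from it are new.

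## 2 Regret Analysis

### 2.1 Online Decision Problem

Let $A$ be a set of $n\ge2$ actions. In round $t$ the agent samples $a_t$ from a mixed strategy $q_t$ and then observes a reward function $r_t:A\to[0,1]$. A *reward schedule* is a sequence $\{r_t\}$ fixed before play begins. It has *precision* $N$ if every reward is a multiple of $1/N$, and it is *binary* if $N=1$. In contrast, an *adaptive adversary* may choose $r_t$ as a function of $a_1,\dots,a_{t-1}$.

### 2.2 Transformations and Regret

Let $\Phi$ be a set of maps $\phi:A\to A$. The instantaneous regret vector $\rho(r,a)\in\mathbb R^\Phi$ has entries $r(\phi(a))-r(a)$. We write

$$R_t=\sum_{s=1}^t\rho(r_s,a_s),\qquad \mathrm{Reg}_t=\max_{\phi\in\Phi}\,(R_t^\phi)^+ .$$

The set $\Phi_{\rm EXT}$ consists of the constant maps, and we index its coordinates by actions. The set $\Phi_{\rm INT}$ consists of the maps that send one action $a$ to another action $b$ and fix the rest, and we index its coordinates by the pairs $ab$. For $n=2$ the two sets coincide.

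## 3 Regret Matching

### 3.1 Regret-Matching Algorithms

A *monotone link function* has the form $f_\phi(x)=h(x_\phi)$, where $h$ is nondecreasing, zero on $(-\infty,0]$, and positive on $(0,\infty)$. The *polynomial link* with exponent $p\ge1$ has $h(u)=u^{p-1}$ for $u>0$. We call the case $p=1$ the *step link*.

Given $x\in\mathbb R^\Phi$, consider the continuous-time chain on $A$ that, for each $\phi$, jumps from $a$ to $\phi(a)$ at rate $h(x_\phi)$. We say that $q$ is *stationary at $x$* if it is stationary for this chain. In that case

$$f(x)\cdot\mathbb E_{a\sim q}[\rho(r,a)]=0\quad\text{for every } r. \tag{1}$$

The $(f,\Phi)$-regret-matching algorithm plays a strategy $q_t$ that is stationary at $R_{t-1}$. This is the fixed-point algorithm of Greenwald et al. [2006].

There may be several stationary strategies, so we adopt a *tie rule*. The first action is fixed in advance, and each later $q_t$ is supported on the actions that the chain can reach from $a_{t-1}$, including $a_{t-1}$ itself. Such a $q_t$ always exists. In particular, an agent with no positive regret repeats its action. Our upper bounds on external regret do not use this rule.

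For the polynomial link with $1<p\le2$, the proof of Theorem 13 in Greenwald et al. [2006] gives

$$\mathbb E[\mathrm{Reg}_t]\le(\mu(\Phi)\,t)^{1/p}. \tag{2}$$

Here $\mu(\Phi)$ is the largest number of transformations that alter a single action, which is $n-1$ for both $\Phi_{\rm EXT}$ and $\Phi_{\rm INT}$. That proof applies unchanged to adaptive adversaries.

### 3.2 Weight Systems

**Definition 1 (Weight System)** *A weight system for $(f,\Phi)$ is a family of functions $w_a:\mathbb R^\Phi\to\mathbb R_+$, $a\in A$, with sum $W$ and domain $D=\{x:W(x)>0\}$, such that*

1. *for $x\in D$, the only stationary strategy at $x$ is $w(x)/W(x)$;*
2. *$w_a(x)$ depends only on the coordinates $\phi$ with $\phi(a)=a$.*

**Lemma 2** *Every monotone link has a weight system for $\Phi_{\rm EXT}$ and one for $\Phi_{\rm INT}$, given respectively by*

$$w_a(x)=h(x_a)\qquad\text{and}\qquad w_a(x)=\sum_{T}\ \prod_{(b,b')\in T}h(x_{bb'}), \tag{3}$$

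*where $T$ ranges over the spanning trees of $A$ with all edges directed toward $a$.*

**Proof** For $\Phi_{\rm EXT}$, the chain jumps to $a$ at rate $h(x_a)$ from everywhere, and the constant map with value $a$ fixes $a$. Both properties follow.

For $\Phi_{\rm INT}$, the Markov chain tree theorem [Anantharam and Tsoucas, 1989] states that the tree weights solve the balance equations of the chain. If $W(x)>0$, then some action is reachable from all others, so the stationary strategy is unique. A tree directed toward $a$ has no edge leaving $a$. Hence $w_a$ involves none of the coordinates $ab$, which are the only transformations that alter $a$. ■

### 3.3 Time Reversal

The second property of a weight system implies

$$w_a(x+\rho(r,a))=w_a(x). \tag{4}$$

In particular, a regret vector that enters $D$ stays there. Given rewards $r_1,\dots,r_t$ and $x\in D$, the *process started at $x$* is the Markov chain with $X_0=x$ and $X_s=X_{s-1}+\rho(r_s,a_s)$, where $a_s$ is drawn from $w(X_{s-1})/W(X_{s-1})$. Let $P(x,y)$ be the probability that it ends at $y$. Define $\bar P$ in the same way for the *reversed schedule* $\bar r_s=1-r_{t+1-s}$.

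**Theorem 3 (Reversal Theorem)** *Given a weight system and a finite reward schedule, for all $x,y\in D$,*

$$W(x)\,P(x,y)=W(y)\,\bar P(y,x).$$

**Proof** Let $a_1,\dots,a_t$ be actions that produce a path $x=x_0,x_1,\dots,x_t=y$. Since $\rho(1-r,a)=-\rho(r,a)$, the actions $a_t,\dots,a_1$ produce the reversed path under the reversed schedule. This is a bijection between the action sequences counted by $P(x,y)$ and those counted by $\bar P(y,x)$.

By (4), $w_{a_s}(x_{s-1})$ and $w_{a_s}(x_s)$ have a common value $v_s$. If some $v_s$ is zero, both sequences have probability zero. Otherwise every $x_s$ lies in $D$, and the two probabilities are

$$\frac{v_1\cdots v_t}{W(x_0)\cdots W(x_{t-1})}\qquad\text{and}\qquad\frac{v_1\cdots v_t}{W(x_1)\cdots W(x_t)}.$$

Multiply the first by $W(x)$ and the second by $W(y)$, and sum over the sequences. ■

## 4 General Bounding Theorem

The Gordon triples of Greenwald et al. [2006] bound a potential from above by its linearization plus an error term. The error term is what grows when the link is not smooth. We need only the opposite inequality, which for a convex potential has no error term.

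**Definition 4 (Convex Triple)** *Given a weight system, let $G:\mathbb R^\Phi\to\mathbb R$, let $g(x)$ be a positive multiple of $f(x)$ for each $x\in D$, and let $c>0$. We call $\langle G,g,c\rangle$ a convex triple if, for all $x\in D$ and all $z$, $r$ and $a$,*

$$G(x+z)\ge G(x)+g(x)\cdot z\qquad\text{and}\qquad|g(x)\cdot\rho(r,a)|\le c .$$

**Theorem 5** *Let $\langle G,g,c\rangle$ be a convex triple, and fix a schedule of at most $t$ rounds. Let $B\subset D$ be a finite set on which $G\le\beta$, and let $y\in D$ satisfy $G(y)\ge\beta$. Then*

$$\sum_{x\in B}W(x)\,P(x,y)\le W(y)\exp\left(-\frac{(G(y)-\beta)^2}{2c^2t}\right).$$

**Proof** By Theorem 3, the left side is $W(y)$ times the probability that the process $\bar X$, started at $y$ under the reversed schedule, ends in $B$. Put

$$\xi_s=g(\bar X_{s-1})\cdot(\bar X_s-\bar X_{s-1}).$$

By (1), these are martingale differences. By Definition 4, $|\xi_s|\le c$ and $\xi_s\le G(\bar X_s)-G(\bar X_{s-1})$. Ending in $B$ therefore forces $\sum_s\xi_s\le-(G(y)-\beta)$, and the Azuma–Hoeffding inequality gives the result. ■

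## 5 Bounds for Specific Link Functions

### 5.1 Polynomial Link Functions: External Regret

**Lemma 6** *For the polynomial link with $p\ge1$, and for $\Phi_{\rm EXT}$ or $\Phi_{\rm INT}$, define $G(x)=\|x^+\|_p$, $g(x)=f(x)/G(x)^{p-1}$ and $c=n^{1/p}$. Then $\langle G,g,c\rangle$ is a convex triple.*

**Proof** On $D$ we have $x^+\ne0$. The vector $g(x)$ is nonnegative, has norm 1 in the dual of $\ell_p$, and satisfies $g(x)\cdot x=G(x)$. By Hölder's inequality,

$$G(x+z)\ge g(x)\cdot(x+z)^+\ge G(x)+g(x)\cdot z,$$

and $|g(x)\cdot\rho(r,a)|\le\|\rho(r,a)\|_p\le\mu(\Phi)^{1/p}\le c$. ■

We use this $G$ and $c$ throughout Sections 5.1 and 5.2. We write $\mathbf 1$ for the all-ones vector.

For external regret, the process started at $x$ ends at $x+\sum_s r_s-\ell\mathbf 1$, where $\ell$ is the agent's total reward. Under a schedule of precision $N$ and length at most $t$, it therefore has at most $Nt+1$ possible final states. Our first theorem reduces arbitrary rewards to this case by rounding.

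**Theorem 7** *Let $f$ be the polynomial link with $1<p\le2$. For every reward schedule, every $t\ge1$ and every $\epsilon\in(0,1]$, the $(f,\Phi_{\rm EXT})$-regret-matching algorithm guarantees, with probability at least $1-\epsilon$,*

$$\mathrm{Reg}_t\le n^{1/p}\left(3+\sqrt{\frac{12\,t\ln(2nt/\epsilon)}{p-1}}\right).$$

*In particular, $\mathbb E[\mathrm{Reg}_t]=O\big(n^{1/p}\sqrt{t\ln(nt)/(p-1)}\big)$.*

**Proof** Set

$$K=\frac{2nt}{\epsilon},\qquad\delta=(Kt)^{-1/(p-1)},\qquad N=\lceil t/\delta\rceil,\qquad\lambda=c\sqrt{\frac{12\,t\ln K}{p-1}}.$$

Then $K\ge4t$, $K^{-2/(p-1)}\le\delta\le1/4$, and $Nt+1\le2t^2/\delta$.

Suppose that $\mathrm{Reg}_t>3c+\lambda$. Regret changes by at most 1 per round, so for some $1\le s<t$ the following event $E_s$ occurs:

$$1\le\mathrm{Reg}_s<2,\qquad\mathrm{Reg}_u\ge1\ \text{ for } s\le u\le t,\qquad\mathrm{Reg}_t>3c+\lambda .$$

It suffices to show that $\Pr(E_s)\le\epsilon/t=2n/K$. Condition on a history of length $s$ with $1\le\mathrm{Reg}_s<2$, and let $x=R_s$. Then $W(x)\ge1$ and $G(x)\le2c$.

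Let $X'_s,\dots,X'_t$ be the process started at $x$ under the rewards $r_{s+1},\dots,r_t$, rounded down to multiples of $1/N$. Each of its final states $y$ has coordinates at most $2t$, so $W(y)\le2nt$. Theorem 5 with $B=\{x\}$ gives

$$\Pr\big(G(X'_t)>2c+\lambda\big)\le(Nt+1)\,2nt\,K^{-6/(p-1)}\le\frac{4nt^3}{K^4}\le\frac nK. \tag{5}$$

Next we couple $X'$ with the true regret vector, using a maximal coupling of the actions in each round. As long as the actions have agreed, $\|R_u-X'_u\|_\infty\le t/N\le\delta$. The link satisfies $|h(v)-h(v')|\le|v-v'|^{p-1}$. So if also $\mathrm{Reg}_u\ge1$, the total variation distance between the two next strategies is at most

$$\frac{\|w(R_u)-w(X'_u)\|_1}{W(R_u)}\le n\delta^{p-1}=\frac n{Kt}.$$

Hence the probability that $E_s$ occurs and the actions ever disagree is at most $n/K$. If $E_s$ occurs and the actions always agree, then $G(X'_t)\ge\mathrm{Reg}_t-\delta>2c+\lambda$, which is the event in (5). Thus $\Pr(E_s)\le2n/K$.

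For the expectation, take $\epsilon=1/t$ and use $\mathrm{Reg}_t\le t$. ■

For binary rewards we can remove the logarithm, include $p=1$, and determine the dependence on $n$.

**Theorem 8** *Let $f$ be the polynomial link with $1\le p\le2$. For every binary schedule and every $t$, the $(f,\Phi_{\rm EXT})$-regret-matching algorithm guarantees*

$$\mathbb E[\mathrm{Reg}_t]\le7\,n^{1/p}\sqrt t .$$

*Conversely, for fixed $n$ and $p$, the maximum of $\mathbb E[\mathrm{Reg}_t]$ over binary schedules is at least $(\frac1{16}-o(1))\,n^{1/p}\sqrt t$ as $t\to\infty$.*

**Proof** Until the regret vector enters $D$, we have $G=0$. Condition on the history up to its entry, which we may assume occurs by round $t$. The entry point $x$ is an integer vector whose largest coordinate is 1.

Compare the processes started at $x$ and at $x+j\mathbf 1$, for an integer $j\ge0$, under the remaining rewards up to round $t$. Run them independently until they meet, and together afterwards. They always differ by an integer multiple of $\mathbf 1$, and that integer changes by at most 1 per round. They therefore never cross, and the final value of $G$ is stochastically at least as large from $x+j\mathbf 1$ as from $x$.

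Every integer vector $y$ satisfies

$$\frac{G(y)^p}{p}\le\sum_{j\ge0}W(y-j\mathbf 1)=\sum_a\sum_{i=1}^{y_a}i^{p-1}\le G(y)^p. \tag{6}$$

Put $\sigma=c\sqrt t$ and $B=\{x+j\mathbf 1: j\ge0,\ G(x+j\mathbf 1)\le2\sigma\}$. This set contains $x$. Adding $\mathbf 1$ raises $G$ by at most $c\le\sigma$, so the top element of $B$ has $G\ge\sigma$. Also, $W(x-j\mathbf 1)=0$ for $j\ge1$. By (6), the total weight $\sum_{x'\in B}W(x')$ is at least $\sigma^p/2$.

The final states of all processes started in $B$ lie in a single coset of $\mathbb Z\mathbf 1$. By (6), those with $i\sigma\le G<(i+1)\sigma$ have total weight at most $(i+1)^2\sigma^p$. Average the stochastic comparison over $B$ with weights $W$, and apply Theorem 5 with $\beta=2\sigma$. For every integer $k\ge2$, we obtain

$$\Pr\big(G(R_t)\ge k\sigma\big)\le2\sum_{i\ge k}(i+1)^2e^{-(i-2)^2/2}. \tag{7}$$

Consequently,

$$\frac{\mathbb E[G(R_t)]}{\sigma}\le6+2\sum_{i\ge6}(i-5)(i+1)^2e^{-(i-2)^2/2}<7 .$$

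Since $\mathrm{Reg}_t\le G(R_t)$, the upper bound follows. For the converse, see the appendix. ■

### 5.2 Polynomial Link Functions: Internal Regret

**Theorem 9** *Let $f$ be the polynomial link with $1\le p\le2$. For every schedule of precision $N$, every $t\ge1$ and every $\epsilon\in(0,1]$, the $(f,\Phi_{\rm INT})$-regret-matching algorithm guarantees, with probability at least $1-\epsilon$,*

$$\mathrm{Reg}_t\le n^{1/p}\left(n^2+\sqrt{2nt\Lambda}\right),\qquad\text{where }\Lambda=n^2\ln(3nNt)+\ln(1/\epsilon).$$

*In particular, for fixed $n$, $\mathbb E[\mathrm{Reg}_t]=O\big(\sqrt{t\ln(2Nt)}\big)$.*

**Proof** The regret vector may stay outside $D$ for a long time, so we apply Theorem 5 to the set $A_s$ of actions played in the first $s$ rounds. The *graph at time $s$* has an edge $b\to b'$ whenever $R_s^{bb'}>0$. Unplayed actions have no outgoing edges. Call a round a *discovery* if its action has not been played before. We begin with three facts.

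*(i) At time $s$, every $b\in A_s$ has a path to $a_s$ inside $A_s$.* This is clear for $s=1$. For $s>1$, induction and the tie rule give a path from $b$ to $a_s$ at time $s-1$. A shortest such path uses no edge leaving $a_s$, so it survives the update in round $s$. Its other vertices have outgoing edges, so they have been played.

Thus the regrets among the actions in $A_s$ lie in the domain of the tree weights (3) for the action set $A_s$.

*(ii) If an unplayed action is reachable from $a_s$, then round $s+1$ is a discovery. Otherwise, $q_{s+1}$ is given by the tree weights for $A_s$.* In the first case, (i) shows that every played action can reach an absorbing unplayed action, so no stationary strategy gives it any weight. In the second case, $q_{s+1}$ is supported on a closed subset of $A_s$. It is then stationary for the chain restricted to $A_s$, and Lemma 2 applies.

*(iii) If $b'\notin A_s$, then $R_s^{bb'}\le n-1$.* By (ii), each round in which $b$ is played and this entry is left positive is followed by a discovery. There are at most $n-1$ such rounds, and each adds at most 1 to the entry.

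Let $1=T_1<T_2<\cdots$ be the discoveries. Let $G_i$ denote $G$ restricted to the regrets among the actions in $A_{T_i}$, so that $G_1=0$. Fix $i\ge2$ and condition on the history through round $T_i\le t$. By (ii), until round $T_{i+1}-1$ these restricted regrets follow the process for internal regret on the action set $A_{T_i}$. We regard that process as continuing through round $t$.

Its starting state has a tree of positive weight, and hence has $W\ge N^{-(n-1)}$. After $m\le t-T_i$ further rounds, its coordinates are multiples of $1/N$ in $[-t,t]$. There are at most $(3Nt)^{n(n-1)}$ such states. Each has $W\le(nt)^{n-1}$, because there are at most $n^{n-1}$ rooted trees. By Theorem 5, the probability that $G_i$ has increased by more than $c\sqrt{2m\Lambda}$ is at most

$$(3Nt)^{n(n-1)}(nNt)^{n-1}e^{-\Lambda}\le\frac{\epsilon}{nt}.$$

With probability at least $1-\epsilon$, this happens for no $i\le n$ and no $m\le t$.

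A discovery adds a column with entries at most $n-1$, by (iii), and a row with entries at most 1. The old entries do not change, so

$$G_{i+1}(R_{T_{i+1}})\le G_i(R_{T_{i+1}-1})+nc .$$

There are at most $n$ intervals following discoveries, and their lengths $m_i$ sum to at most $t$. At time $t$, every regret between played actions is therefore at most

$$n^2c+c\sqrt{2\Lambda}\sum_i\sqrt{m_i}\le c\left(n^2+\sqrt{2nt\Lambda}\right).$$

All other regrets are at most $n-1$. For the expectation, take $\epsilon=1/t$. ■

### 5.3 Monotone Link Functions

The next theorem restricts only the growth of the link. It covers, for example, staircases with infinitely many jumps.

**Theorem 10** *Let $f$ be a monotone link with $h(2u)\le Ch(u)$ for all $u\ge1$. For every schedule of precision $N$, every $t\ge1$ and every $\lambda\ge12Cn$, the $(f,\Phi_{\rm EXT})$-regret-matching algorithm guarantees*

$$\Pr(\mathrm{Reg}_t\ge\lambda)\le nt\,(Nt+1)\,(2t)^{\log_2C}\exp\left(-\frac{\lambda^2}{32C^2n^2t}\right).$$

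*Hence $\mathbb E[\mathrm{Reg}_t]=O\big(n\sqrt{t\ln(nNt)}\big)$, with a constant that depends only on $C$.*

**Proof** Condition on the history up to the first round in which regret is at least 1, and let $x$ be the regret vector at that time. Then $1\le\max_ax_a<2$. There are at most $Nt+1$ possible final states $y$, and each satisfies

$$\frac{W(y)}{W(x)}\le\frac{n\,h(t)}{h(1)}\le n(2t)^{\log_2C}.$$

By Theorem 3, it remains to show that $\bar P(y,x)\le t\exp(-\lambda^2/(32C^2n^2t))$ whenever $\max_ay_a\ge\lambda$.

The function $F(z)=\sum_a\int_0^{z_a}h$ is convex and has subgradient $f$. For the reversed process started at $y$, define

$$\xi_s=\begin{cases}f(\bar X_{s-1})\cdot(\bar X_s-\bar X_{s-1})&\text{if all coordinates of }\bar X_{s-1}\text{ are below }\lambda,\\0&\text{otherwise.}\end{cases}$$

These are martingale differences bounded by $nh(\lambda)$.

Suppose that the process ends at $x$. Let $z$ be its state one round after the last time that some coordinate is at least $\lambda$. Then $\max_az_a\ge\lambda-1$, so

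$$F(z)-F(x)\ge\left(\frac\lambda2-1\right)h(\lambda/2)-2nh(\lambda)\ge\left(\frac{\lambda}{2C}-3n\right)h(\lambda)\ge\frac{\lambda h(\lambda)}{4C}.$$

By convexity, some suffix of the sequence $\{\xi_s\}$ has sum at most $-\lambda h(\lambda)/(4C)$. Apply the Azuma–Hoeffding inequality to each of the at most $t$ suffixes. ■

## 6 Lower Bounds

We now show that the restrictions on the adversary, on the precision and on $\Phi$ cannot be dropped.

The polynomial link is homogeneous, so scaling all rewards does not change play. We may therefore describe rewards in a larger interval and scale them afterwards. We name the actions so that the agent's first action is the one stated, and we fill unused rounds with zero rewards. The constructions for $\Phi_{\rm EXT}$ and $\Phi_{\rm INT}$ extend to larger $n$ by adding actions whose reward is always zero, since these are never played.

### 6.1 Polynomial Link Functions

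**Lemma 11** *A counter with values in $\{1,2,\dots,\infty\}$ starts at 1 and never decreases. Suppose that in each of $J$ trials, given the past and a finite current value $m$, it increases with probability at least $1/(m^{p-1}+3)$. Then with probability at least $3/4$ its final value is at least $M=\lfloor(J/16)^{1/p}\rfloor$.*

**Proof** The expected number of trials that begin below $M$ is at most $\sum_{m<M}(m^{p-1}+3)\le4M^p\le J/4$. Apply Markov's inequality. ■

When a construction can *fail*, we set the counter to $\infty$ upon failure. The counter then reaches $M$ without failure with probability at least $3/4-\Pr(\text{failure})$.

**Theorem 12** *For the polynomial link with $1<p<2$, the worst-case value of $\mathbb E[\mathrm{Reg}_t]$ is $\Theta(t^{1/p})$ in each of the following settings:*

*(a) $\Phi_{\rm EXT}$ or $\Phi_{\rm INT}$, against adaptive adversaries with binary rewards (here $p=1$ is also allowed);*

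*(b) a certain set of two transformations on $k+1$ actions, where $k=1+\lceil2/(p-1)\rceil$, against schedules of precision $k$;*

*(c) $\Phi_{\rm INT}$ with $n\ge3$, against arbitrary schedules.*

**Proof** The upper bound is (2), and it is trivial for $p=1$. We prove the lower bounds.

(a) Let $n=2$, $a_1=2$ and $r_1=(1,0)$, so that $R_1=(1,0)$. Each trial begins at $(m,0)$ or $(m,1)$ and lasts two rounds. In the first round the adversary uses rewards $(0,1)$ or $(0,0)$, respectively, which leads to $(m,1)$. In the second it uses $(1,0)$. This leads to $(m+1,1)$ with probability $1/(m^{p-1}+1)$, and to $(m,0)$ otherwise. Apply Lemma 11.

(b) Let $A=\{0,\dots,k\}$, and let $\Phi$ consist of $a\mapsto0$ and $a\mapsto\min(a+1,k)$, in that order. We use integer rewards in $[0,k]$. Let $a_1=1$, and let $r_1$ be the indicator of action 0, so that $R_1=(1,0)$. Each trial uses $r(a)=a$ followed by $r(a)=k-a$.

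From $(m,0)$ the agent plays 0 and arrives at $(m,1)$. There the stationary strategy satisfies $\Pr(a\ge i)=\theta^i$ for $i\le k$, where $\theta=1/(m^{p-1}+1)$. If it plays $a<k$, the trial ends at $(m+a,0)$. We declare failure if it plays $k$.

The counter leaves each value $m$ at most once. Given that it does so, it fails with probability

$$\theta^{k-1}\le(m+1)^{-(p-1)(k-1)}\le(m+1)^{-2}.$$

The total failure probability is at most $\pi^2/6-1<0.65$. By Lemma 11, the scaled regret is at least $M/k$ with probability at least $0.1$.

(c) See appendix. ■

Sampling is also essential to our upper bounds. Suppose that the agent instead updates by expected regrets, with $n=2$, and put $d=r(2)-r(1)$. From $(m,0)$ with $m\ge1$, the moves $d=1$ and $d=-1$ lead to $(m+\theta,\theta)$, with $\theta$ as above. A third move with $d\in[-1,0]$ returns the second coordinate to 0 without lowering the first. The regret vector is now deterministic, so a fixed schedule forces regret $\Omega(t^{1/p})$.

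### 6.2 The Step Link Function

Theorem 7 does not extend to $p=1$, and Theorem 10 does not extend to unlimited precision.

**Theorem 13** *For the step link with $n=2$, and for every large $t$, there is a reward schedule with $\mathbb E[\mathrm{Reg}_t]=\Omega(t/\ln^2t)$.*

**Proof** See appendix.

### 6.3 Summary of Bounds

Table 1 collects our results. For $1<p<2$, the previous upper bound in every row was $O(t^{1/p})$.

| Transformations | Rewards | $1<p<2$ | $p=1$ |
|---|---|---|---|
| $\Phi_{\rm EXT}$ | binary schedule | $\Theta(\sqrt t)$ | $\Theta(\sqrt t)$ |
| $\Phi_{\rm EXT}$ | schedule of precision $N$ | $O(\sqrt{t\ln t})$ | $O(\sqrt{t\ln(Nt)})$ |
| $\Phi_{\rm EXT}$ | any schedule | $O(\sqrt{t\ln t})$ | $\Omega(t/\ln^2t)$ |
| $\Phi_{\rm INT}$ | schedule of precision $N$ | $O(\sqrt{t\ln(Nt)})$ | $O(\sqrt{t\ln(Nt)})$ |
| $\Phi_{\rm INT}$, $n\ge3$ | any schedule | $\Theta(t^{1/p})$ | $\Omega(t/\ln^2t)$ |
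| the pair in Theorem 12(b) | schedule of precision $k$ | $\Theta(t^{1/p})$ | not applicable |
| $\Phi_{\rm EXT}$, $\Phi_{\rm INT}$ | adaptive adversary | $\Theta(t^{1/p})$ | $\Theta(t)$ |

Table 1: Worst-case $\mathbb E[\mathrm{Reg}_t]$ for polynomial regret matching, with $n$ and $p$ fixed.

## 7 Future Work

We do not know whether the factor $\sqrt{\ln t}$ in Theorem 7 is necessary. The argument that removes it for binary rewards relies on trajectories that cannot cross. We have also made no attempt to optimize the dependence on $n$ in Theorem 9. Finally, it would be interesting to characterize the sets $\Phi$ for which bounded precision restores the exponent $1/2$, and in particular to settle the case of all swap transformations.

## Appendix

**Proof of the converse in Theorem 8** Let $m=\lfloor t/4\rfloor$. In the first $m$ rounds, let all rewards be independent fair bits. Then $\mathbb E[R_m^a]=0$, so $\mathbb E[(R_m^a)^+]=\frac12\mathbb E|R_m^a|$.

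For $a\ne b$, the difference $R_m^a-R_m^b$ is half of a sum of $2m$ independent signs. Khintchine's inequality, with its sharp constant $1/\sqrt2$, gives $\mathbb E|R_m^a|+\mathbb E|R_m^b|\ge\sqrt m/2$. Averaging over pairs,

$$\mathbb E[G(R_m)]\ge n^{1/p-1}\sum_a\mathbb E[(R_m^a)^+]\ge\frac{n^{1/p}\sqrt m}{8}.$$

In the remaining rounds, give reward 1 to action 1 and reward 0 to the others. By (1) and Lemma 6, and because $G=0$ outside $D$, the sequence $G(R_s)$ is a submartingale. So the same lower bound holds for $\mathbb E[G(R_t)]$.

If action 1 is played at least $m$ times in this second phase, all other regrets end nonpositive, and $\mathrm{Reg}_t=G(R_t)$. Otherwise $R_t^1\ge-m+2m=m$. Since $G(R_t)\le ct$,

$$\mathbb E[\mathrm{Reg}_t]\ge\mathbb E[G(R_t)]-ct\,\Pr(G(R_t)\ge m).$$

The last term tends to zero by (7). Some realization of the schedule has expected regret at least the average. ■

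**Proof of Theorem 12(c)** We imitate the adversary of part (a). Tiny regrets make the agent sit out, on a third action, exactly those rounds in which that adversary would have used zero rewards.

Let $A=\{1,2,3\}$ and $J=\lfloor t/3\rfloor-1$, and use rewards in $[0,2]$. Choose $\eta\in(0,1/2]$ so small that $\zeta=(2\eta)^{p-1}$ satisfies $J(J+4)\zeta\le1/4$. Put $e_i=\eta^{2J+1-i}$ for $0\le i\le2J$. We write $x$ for the current regret vector.

Let $a_1=3$. The schedule opens with $J$ rounds of $(2,0,2)$ and one round of $(e_0,0,0)$, during which the agent plays 3. It continues with $(0,1,0)$ and $(1,0,0)$, during which the agent plays 1 and then 2. This establishes the following invariant for $j=1$.

*Before trial $j$, we have $x_{12}=1$, $x_{21}=m\in\{1,\dots,j\}$, and*

$$x_{13}\le0,\qquad x_{32}\le-2(J-j+1),\qquad0<x_{31}\le2e_{2j-2},\qquad0\le x_{23}\le2\eta\,x_{31}.$$

Trial $j$ consists of the rewards $(1,0,e_{2j-1})$ followed by $(1,2,1-e_{2j})$. While $x_{13}$ and $x_{32}$ are nonpositive, the tree weights are

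$$w_1=h(x_{31})\big(h(x_{21})+h(x_{23})\big),\qquad w_2=h(x_{31})h(x_{12}),\qquad w_3=h(x_{12})h(x_{23}).$$

In the first round of the trial, action 3 has probability at most $w_3/w_2\le\zeta$, and we declare failure if it is played. Action 2 has probability

$$\frac1{m^{p-1}+h(x_{23})+1+w_3/w_2}\ge\frac1{m^{p-1}+3}.$$

- **Case 1: action 1 is played.** Then $x_{12}=0$, so $w_2=w_3=0$, and the agent plays 1 again. This restores $x_{12}=1$. The only other change is a decrease in $x_{13}$, so the invariant holds for $j+1$.

- **Case 2: action 2 is played.** Then $x_{21}=m+1$ and $e_{2j-1}\le x_{23}\le2e_{2j-1}$, so $x_{31}\le2\eta x_{23}$. In the second round we declare failure unless action 3 is played. This failure has probability at most $(w_1+w_2)/w_3\le(J+3)\zeta$. Playing 3 raises $x_{32}$ by at most 2 and gives $e_{2j}\le x_{31}\le2e_{2j}$. Thus $x_{23}\le2\eta x_{31}$, and the invariant holds for $j+1$.

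The total failure probability is at most $J(J+4)\zeta\le1/4$. By Lemma 11, $x_{21}\ge M$ at the end with probability at least $1/2$. After halving the rewards, $\mathbb E[\mathrm{Reg}_t]\ge M/4=\Omega(t^{1/p})$. ■

**Proof of Theorem 13** Reach $x=(1,0)$ as in Theorem 12(a), and describe each later round by $d=r(2)-r(1)\in[-1,1]$. Whatever the agent plays, $x_1-x_2$ changes by $-d$. While $x_1>0$, the coordinate $x_2$ evolves as follows. If $x_2\le0$, it moves by $d$. If $x_2>0$, it moves by $d$ or stays put, with equal probability.

Let $L=\lceil2\log_2t\rceil$. A *cycle* has four stages:

1. one round with $d=e$;
2. one round with $d=-1$;
3. $L$ rounds with $d=-e'$;
4. one round with $d=1$.

The *small* values $e$ and $e'$ are chosen afresh in each cycle. Each exceeds the sum of $|d|$ over all earlier small rounds. We scale them all so that this sum over the whole schedule is below $1/4$. A *block* consists of $L$ cycles followed by one round with $d=-1$. The schedule contains $\lfloor(t-1)/(L(L+3)+1)\rfloor$ blocks.

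Let $k$ be the integer nearest to $x_2$. Small rounds do not change $k$. Consider a cycle that begins with $k\ge0$. After stage 1 we have $x_2>0$, so stage 2 lowers $k$ by one with probability $1/2$ and otherwise leaves it unchanged.

If now $k\le0$, then $x_2\le0$ at the end of stage 3, unless $x_2$ stays put in all $L$ rounds. We declare that event a failure, and its probability is at most $2^{-L}$. Barring failure, stage 4 raises $k$ by one if $k\le0$, and it never lowers $k$.

Thus, barring failure, a cycle preserves $k\ge1$. From $k=0$, it ends at $k=1$ if $x_2$ stayed put in stage 2, and at $k=0$ otherwise. We also declare failure if $k$ is still 0 after the $L$ cycles of a block, which adds probability at most $2^{-L}$ per block. Otherwise, the last round of the block leaves $k\ge0$.

During block $j$, barring failure, either $k\ge0$ and $x_1-x_2\ge j-1/4$, or $k\ge-1$ and $x_1-x_2\ge j+3/4$. In both cases $x_1\ge j-1/2$, which justifies the assumption $x_1>0$. The total failure probability is at most $t2^{-L}\le1/t$, and there are $\Omega(t/\ln^2t)$ blocks. ■
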